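# Strong efficiency and doubling for high excursions of Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance sampler of Adler, Blanchet and Liu estimates the probability that a Gaussian field exceeds a high level $b$ by raising the field at one random site. We determine when a sampler of this kind can have bounded relative variance. For a homogeneous field this is possible if and only if the canonical metric is doubling. Under a mild condition on the domain, the original estimator then already succeeds. For a general field, the best relative second moment that can be guaranteed over all subdomains, means and variances lies between two universal powers of the doubling number. Hölder continuity does not suffice: for homogeneous fields it gives bounded relative variance at most levels, but at the remaining levels every one-site sampler may lose a power of $b$.

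## 1. Introduction

This paper concerns the range of validity of a standard method for simulating high excursions. Let $f$ be a continuous Gaussian random field on a compact set $T\subset\mathbb R^d$, and consider
$$
w(b)=P\Big(\max_{t\in T}f(t)>b\Big),\qquad b\to\infty .
$$
Suppose for now that $f$ has mean zero and variance one. Adler, Blanchet and Liu [1, Section 6.1] choose a uniform site $\tau\in T$ and condition the field on $f(\tau)>b-a/b$, where $a>0$ is an *undershoot* parameter. Their estimator is
$$
L_b=\frac{E\,m(A)}{m(A)}\,\mathbf 1\Big\{\max_T f>b\Big\},\qquad A=\{t\in T:f(t)>b-a/b\},\tag{1.1}
$$
where $m$ is Lebesgue measure. They show that discretized versions have polynomial complexity for Hölder fields. For twice differentiable homogeneous fields they obtain *strong efficiency*, that is, relative variance bounded in $b$. They suggest that the latter may extend to some Hölder fields.

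Li and Liu [7] confirmed this, and obtained algorithms whose cost does not grow with $b$. They assume a regularly varying local expansion of the correlation, a sufficiently regular mean, and a variance that is either constant or has a unique, regularly varying maximum. For general Hölder fields, Li and Xu [8] obtained polynomial efficiency uniformly over classes of means and variances.

All of these samplers change the law of the field at one random site and leave the conditional law of the rest alone. So do the estimators for unions of events in [5, 10], when applied to Gaussian vectors, and the exponential tilts at a random site in [12]. The available theorems give sufficient conditions for particular schemes. We ask instead: *for which fields does any strongly efficient scheme of this kind exist?*

The answer is a metric condition, in which neither smoothness nor regular variation appears. Every small ball of the canonical metric must be covered by a bounded number of balls of half its radius. To our knowledge, no necessary condition was known before, nor a Hölder field on which all such schemes fail.

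The upper bounds use classical tools: Pickands' conditioning argument and double sums [11], combined with entropy estimates as in [2, 13]. Necessity is the main point. We show that an efficient scheme must predict the maximum, to within $O(1/b)$, from the value at its chosen site. A two-replica argument, borrowed from the study of the Nishimori line in spin glasses [9], then shows that the site can be recovered from a noisy observation of the field. This limits the number of well separated sites in a small ball.

Section 2 defines the class of samplers and Section 3 states the results. Section 4 controls variance and bias for doubling fields. Section 5 proves the characterization for homogeneous fields, and Section 6 proves the polynomial lower bounds.

## 2. Basic notions: One-site importance sampling

Write $f=\mu+\sigma X$, where $\mu$ and $\sigma>0$ are continuous and $X$ is a continuous centered Gaussian field of unit variance, with correlation $r$. Its canonical metric and open balls are
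$$
\Delta(s,t)=\sqrt{2-2r(s,t)},\qquad U(s,\rho)=\{t\in T:\Delta(s,t)<\rho\}.
$$
For a continuous *barrier* $u>0$, put
$$
B=\{X(t)>u(t)\text{ for some }t\in T\},\qquad w=P(B).
$$
The probability $w(b)$ corresponds to $u=(b-\mu)/\sigma$. Let $P_{s,x}$ be the law of $X+(x-X(s))r(s,\cdot)$, which is the conditional law of $X$ given $X(s)=x$.

**Definition 2.1.** A *one-site scheme* is a mixture $Q=\int P_{s,x}\,\pi(ds,dx)$, with $\pi$ any probability measure on $T\times\mathbb R$, such that $P(\cdot\cap B)\ll Q$. Its estimator $L$ is the density of $P(\cdot\cap B)$ with respect to $Q$. We set
$$
V(Q)=E^QL^2/w^2,\qquad V^*(T,u)=\inf_QV(Q).
$$
A family $(Q_b)$ is *strongly efficient* if $\limsup_{b\to\infty}V(Q_b)<\infty$. It has *bounded sample size* if, for each $\varepsilon>0$, there is an $n$ such that, for all large $b$, the average of $n$ independent copies of $L$ has relative error at most $\varepsilon$ with probability at least $1-\varepsilon$.

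The main example is the *undershoot scheme*. Given $a>0$ and a finite measure $\nu$ on $T$, let
$$
A_a=\{t:X(t)>u(t)-a/u(t)\},\qquad \frac{dQ_{\nu,a}}{dP}=\frac{\nu(A_a)}{E\nu(A_a)} .
$$
This is a one-site scheme provided that $\nu(A_a)>0$ almost surely on $B$, and
$$
V(Q_{\nu,a})=w^{-2}\,E\nu(A_a)\;E[\nu(A_a)^{-1};B].\tag{2.1}
$$
The estimator (1.1) is the case $\nu=m$, $u\equiv b$.

Our variance lower bounds use an event that is likely given $B$ but unlikely under every $P_{s,x}$.

**Lemma 2.2.** *For every event $F\subset B$ of positive probability,*
$$
V^*(T,u)\ge \frac{P(F\mid B)^2}{\sup_{s,x}P_{s,x}(F)} .
$$
*The event may also depend on finitely many variables jointly Gaussian with $X$, with $P_{s,x}$ extended to them by Gaussian regression.*

*Proof.* We have $P(F)^2=(E^Q[L;F])^2\le E^QL^2\cdot Q(F)$ and $Q(F)\le\sup P_{s,x}(F)$. The additional variables are a linear function of $X$ plus an independent remainder. The same decomposition, with the same law of the remainder, holds under every $P_{s,x}$. Hence $L$ is still the density on the enlarged space. $\square$

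Throughout, $c$ and $C$ denote positive universal constants, and $K$ denotes constants that may depend on the field. Let $\Psi$ be the standard normal tail. Its hazard rate is increasing, and lies between $x$ and $x+1/x$ at $x>0$. Therefore
$$
\Psi(y)\le\Psi(x)e^{-(y^2-x^2)/2}\quad(0\le x\le y),\qquad 
\Psi(x-y/x)\le e^{2y}\Psi(x)\quad(x\ge1,\ y\ge0).\tag{2.2}
$$

We use the log-concavity of Gaussian measures and the following three facts about a bounded, separable, centered Gaussian field $Y$; see [2, 6].

* *Dudley's bound.* If $\mathcal N(\rho)$ is the covering number in the canonical metric, then $E\sup_t|Y(t)-Y(s)|\le C\int_0^\infty\sqrt{\log\mathcal N(\rho)}\,d\rho$.
* *Concentration.* If $\operatorname{Var}Y\le\epsilon^2$ and $\omega=\sup|Y|$, then $Ee^{p\omega}\le\exp(pE\omega+p^2\epsilon^2/2)$ for $p\ge0$.
* *Isoperimetry.* If $\operatorname{Var}Y\le1$ and $P(\sup Y>b)\le\Psi(z)$, then $P(\sup Y>b+y)\le\Psi(z+y)$ for $y\ge0$.

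When $f=X$, isoperimetry at a median shows that $w(b)=\Psi(z)$ with $z\ge b/2$ for large $b$. A second application, with (2.2), gives
$$
w(b+y/b)\le e^{-y/2}w(b),\qquad y\ge0,\ b\text{ large}.\tag{2.3}
$$

Finally, put $E_s=\{X(s)>u(s)\}$, and regard $h_s=u(s)X(s)$ as a vector of $L^2(P)$. Then
$$
P(E_s\cap E_t)\le\Psi(u(s))\,e^{-\|h_s-h_t\|^2/8}\qquad\text{if }u(s)\le u(t).\tag{2.4}
$$
Indeed, on $E_s\cap E_t$ the average of $X(s)$ and $X(t)$ exceeds $\bar u=(u(s)+u(t))/2$. This average has variance $1-\Delta^2/4$, where $\Delta=\Delta(s,t)$. Now apply (2.2), noting that
$$
\frac{\bar u^2}{1-\Delta^2/4}\ge u(s)^2+\frac{(u(t)-u(s))^2+u(s)u(t)\Delta^2}{4}=u(s)^2+\frac{\|h_s-h_t\|^2}4 .
$$

## 3. Main results

Let $\Lambda(\rho)$ be the largest size of a subset of $T$ all of whose mutual $\Delta$-distances lie in $[\rho,4\rho]$. The *doubling number* of the field is
$$
\Lambda=\limsup_{\rho\to0}\Lambda(\rho),
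$$
and the field is *doubling* if $\Lambda<\infty$. This holds if $\Delta(s,t)$ is comparable to a regularly varying function of $|s-t|$ of positive index. It also holds if $\Delta(s,t)$ is comparable to $\sum_j|s_j-t_j|^{H_j}$ with all $H_j>0$.

For homogeneous fields we write $r(s,t)=r(t-s)$ and
$$
W_\rho=\{t\in T-T:\Delta(0,t)<\rho\},\qquad v(\rho)=m(W_\rho).
$$
We use the following conditions.

**(B1)** $f=X$ is the restriction of a continuous homogeneous field on $\mathbb R^d$, the set $T$ has nonempty interior, and $|r(t)|<1$ for all nonzero $t\in T-T$.

**(B2)** There is $\kappa_0>0$ such that $m(U(s,\rho))\ge\kappa_0v(\rho)$ for all $s\in T$ and all sufficiently small $\rho$.

Condition (B2) concerns only the boundary of $T$. Given (B1), it holds by symmetry of $W_\rho$ if $T$ is an interval, or if $T$ is convex and the field is isotropic.

**Theorem 3.1.** *Under* (B1), *the following are equivalent.*

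1. *The field is doubling.*
2. *$\limsup_{\rho\to0}v(2\rho)/v(\rho)<\infty$.*
3. *Some family of one-site schemes is strongly efficient.*
4. *Some family of one-site schemes has bounded sample size.*

*If* (B2) *also holds, these are equivalent to:*

5. *The estimator* (1.1) *is strongly efficient for every $a>0$.*

Thus, when (1.1) fails, no other choice of the law of the site or of its value can repair it. By statement 4, the failure persists if variance is replaced by a weaker measure of accuracy.

For a single nonhomogeneous problem, doubling cannot be necessary, since high excursions may avoid the bad part of $T$. It becomes necessary, in a quantitative form, once subdomains are considered. Define
$$
\mathcal V=\lim_{b\to\infty}\ \sup\big\{V^*(S,u):S\subset T\text{ nonempty and compact},\ u\in C(S),\ u\ge b\big\}.
$$
In $V^*(S,u)$, both the excursions and the sites of the scheme are confined to $S$.

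**Theorem 3.2.** *For every continuous centered Gaussian field of unit variance,*
$$
c\,\Lambda^{c}\le\mathcal V\le C\,\Lambda^{C}.
$$
*In particular, $\mathcal V$ is finite exactly when the field is doubling. The upper bound is achieved by an explicit undershoot scheme. The lower bound already holds for finite sets $S$ and constant barriers.*

A doubling field therefore admits a strongly efficient estimator for every continuous mean, every continuous positive variance and every compact domain. In this generality Lebesgue measure is replaced by a measure $\nu$ adapted to the barrier. The simulation can also be made discrete.

**Theorem 3.3.** *Suppose that $\Lambda<\infty$. There are $b_0$, depending only on $X$, and $K$, depending only on $\Lambda$, with the following property. For every barrier $u\ge b_0$ and every $\varepsilon\in(0,1/2)$, Algorithm 4.3 estimates $w$ to relative error $\varepsilon$, with probability at least $3/4$, from at most $K\varepsilon^{-K}$ simulated values of the field.*

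This count excludes the deterministic construction of a net and of its weights, whose cost does grow with the level.

The last result describes what Hölder continuity alone provides.

**Theorem 3.4.** (a) *Assume* (B1), (B2) *and $\Delta(0,t)\le K|t|^H$ for some $H>0$. For all $a,\varepsilon>0$ there is $M<\infty$ such that the relative second moment $V_b$ of* (1.1) *satisfies*
$$
\limsup_{x\to\infty}\frac1{\log x}\int_1^x\mathbf 1\{V_b>M\}\,\frac{db}b\le\varepsilon .
$$

(b) *For every $H\in(0,1)$ there is a process on $T=[0,1]$ satisfying the hypotheses of* (a), *together with levels $b_k\to\infty$, such that*
$$
V^*(T,b_k)\ge b_k^{(1-H)/(21H)} .
$$

The process in (b) satisfies conditions (A1)–(A4) of [1]. For that class, then, a polynomial loss is unavoidable among one-site schemes. We have not optimized the exponent.

## 4. Variance and bias control: Doubling fields

### 4.1. Nets adapted to the barrier

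Let $D\ge1$ and $\delta=\sqrt D$. We work under the following packing condition.

**(P)** We have $u\ge\delta$. For all $s\in T$ and $0<\eta\le1\le R$, a set of points within distance $R\delta/u(s)$ of $s$, with mutual distances at least $\eta\delta/u(s)$, has at most $(2R/\eta)^D$ elements.

Suppose that $\Lambda<\infty$, and put $D=1+2\log_2\Lambda$. We check that (P) holds for high barriers. Choose $\rho_0\le1$ with $\Lambda(\rho)\le\Lambda$ for $\rho\le\rho_0$. By repeatedly taking maximal separated subsets, we cover a closed ball of radius $\rho\le\rho_0$ by $\Lambda^j$ open balls of radius $2^{-j}\rho$. For $\rho'\le\rho$, the choice $j=\lceil\log_2(2\rho/\rho')\rceil$ shows that a $\rho'$-separated subset of the ball has at most $(2\rho/\rho')^{D-1}$ points.

If $\rho>\rho_0$, cover $T$ by $n_0$ balls of radius $\rho_0$. The bound becomes $n_0(2\rho_0/\rho')^{D-1}$, which is at most $(2\rho/\rho')^D$ when $\rho'\le\rho_0/n_0$. Hence (P) holds, on $T$ and on every compact subset, whenever $u\ge\delta n_0/\rho_0$.

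For $k\ge0$, put $U_{s,k}=U(s,2^{-k}\delta/u(s))$. Construct a net $S_k$ by choosing a minimizer $s$ of $u$, deleting $U_{s,k}$, and repeating on what remains. By compactness the procedure terminates. The net has two properties:

* every $t\in T$ lies in some $U_{s,k}$ with $s\in S_k$ and $u(s)\le u(t)$;
* distinct $s,t\in S_k$ satisfy $\Delta(s,t)\ge2^{-k}\delta/\min(u(s),u(t))$.

Set $\Sigma_k=\sum_{s\in S_k}\Psi(u(s))$ and
$$
G_k(a)=\bigcup_{s\in S_k}\Big\{\sup_{U_{s,k}}X>u(s),\ \ \inf_{U_{s,k}}X\le u(s)-\frac a{u(s)}\Big\}.
$$
The next two propositions are proved in Section 4.4.

**Proposition 4.1.** *Under* (P), *for all $s\in T$, $k\ge0$ and $j\ge1$,*
$$
\#\{t\in S_k:\|h_t-h_s\|\le j\delta\}\le(2^{k+3}j^2)^D,\qquad
\sum_{t\in S_k}e^{-\|h_t-h_s\|^2/16}\le e^{CD(k+1)}.\tag{4.1}
$$
*Moreover, $\Sigma_k\le e^{C_0D(k+1)}w$ for a universal $C_0\ge1$.*

**Proposition 4.2.** *Under* (P), *for all $a>0$ and $k\ge0$,*
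$$
P(G_k(a))\le w\exp\{CD(k+1)-2^ka\},\qquad P(A_1\ne\varnothing)\le e^{CD}w .
$$

### 4.2. A continuous estimator: The upper bound in Theorem 3.2

On $B\setminus G_k(a)$ there is an $s\in S_k$ such that
$$
X>u(s)-a/u(s)\quad\text{throughout }U_{s,k}.\tag{4.2}
$$
Suppose that (4.2) forces $\nu(A_a)\ge\nu_k>0$. By Proposition 4.2, almost surely some $G_k(a)$ fails to occur. Decomposing according to the first such $k$ gives
$$
E[\nu(A_a)^{-1};B]\le \frac w{\nu_0}+\sum_{k\ge0}\frac{P(G_k(a))}{\nu_{k+1}}.\tag{4.3}
$$

Now choose
$$
a=D,\qquad \nu(A)=\sum_{k\ge0}e^{-2C_0Dk}\,\#(A\cap S_k).
$$
By Proposition 4.1 and (2.2), the measure $\nu$ is finite and
$$
E\nu(A_a)\le e^{2D}\sum_ke^{-2C_0Dk}\,\Sigma_k\le e^{CD}w .
$$
We may take $\nu_k=e^{-2C_0Dk}$ in (4.3). Since $D\ge1$,
$$
E[\nu(A_a)^{-1};B]\le w+w\Big(\sum_{k\ge0}e^{C(k+1)-2^k}\Big)^D\le e^{CD}w .
$$
By (2.1), $V(Q_{\nu,a})\le e^{CD}\le C\Lambda^C$, as claimed. $\square$

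### 4.3. Algorithm and analysis: Proof of Theorem 3.3

**Algorithm 4.3.** Given $k\ge1$, average independent repetitions of the following steps.

STEP (1). Choose $\tau\in S_k$ with probability $\Psi(u(\tau))/\Sigma_k$.

STEP (2). Conditionally on $E_\tau$, simulate $X(t)$ at those $t\in S_k$ with $\|h_t-h_\tau\|\le k\delta$.

STEP (3). Return $\Sigma_k/N$, where $N\ge1$ is the number of these sites with $X(t)>u(t)$.

In this subsection $K$ depends only on $D$. Take $b_0$ so large that (P) holds and $w':=P(A_1\ne\varnothing)\le1/2$ for all barriers $u\ge b_0$. The function
$$
p(y)=P\big(X(s)\le u(s)-y/u(s)\text{ for all }s\in S_k\big)
$$
is log-concave. For $0<a\le1$ it follows that
$$
p(a)\ge p(0)^{1-a}p(1)^a\ge p(0)(1-w')^a\ge p(0)-2aw' .
$$
Let $w_k=1-p(0)$. By (4.2), $w\le P(G_k(a))+1-p(a)$. Taking $a=2^{-k/2}$ and using Proposition 4.2, we obtain
$$
0\le w-w_k\le K2^{-k/2}w .
$$

If Step (3) counted exceedances on all of $S_k$, its output would have mean $w_k$. By (2.4) and Proposition 4.1, omitting the distant sites changes the mean by at most
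$$
\sum_{s,t\in S_k:\ \|h_s-h_t\|>k\delta}P(E_s\cap E_t)\le2\Sigma_k\,e^{-k^2/16}e^{CD(k+1)}\le K2^{-k/2}w .
$$
So a value of $2^k$ of order $\varepsilon^{-2}$ makes the relative bias at most $\varepsilon/2$. Each output is at most $e^{C_0D(k+1)}w$ and uses at most $(2^{k+3}k^2)^D$ values of the field. Chebyshev's inequality completes the proof. $\square$

### 4.4. Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* If $\|h_t-h_s\|\le j\delta$, then $|u(t)-u(s)|\le j\delta$. Hence $u(t)\le2ju(s)$ and $\Delta(s,t)\le2j\delta/u(s)$. Condition (P), with $R=2j$ and $\eta=2^{-k}/(2j)$, gives the first bound in (4.1). The sum in (4.1) is then at most
$$
\Big(\sum_{j\ge1}2^{k+3}j^2e^{-(j-1)^2/16}\Big)^D\le e^{CD(k+1)}.
$$
Finally, the Cauchy–Schwarz inequality and (2.4) give
$$
\Sigma_k^2\le w\sum_{s,t\in S_k}P(E_s\cap E_t)\le2w\,\Sigma_k\,e^{CD(k+1)}.\qquad\square
$$

**Lemma 4.4.** *Let $Y$ be a separable centered Gaussian field of unit variance on a set $U\ni s$, with canonical metric $\Delta_Y$. Let $x\ge1$ and $0<\epsilon\le x$. Suppose that*
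$$
\sup_{t\in U}\Delta_Y(s,t)\le\epsilon/x,\qquad x\,E\sup_{t\in U}|Y(t)-Y(s)|\le M .
$$
*Then, for all $a>0$ and $\lambda\ge1$,*
$$
P\big(\sup_UY>x-1/x\big)\le\Psi(x)\exp(4+4M+8\epsilon^2),
$$
$$
P\big(\sup_UY>x,\ \inf_UY\le x-a/x\big)\le\Psi(x)\exp(7\lambda M+25\lambda^2\epsilon^2-\lambda a).
$$

*Proof.* Write $Y(t)=r_tY(s)+Z(t)$, with $Z$ independent of $Y(s)$. Then $1\ge r_t\ge1-\epsilon^2/(2x^2)\ge1/2$. Put $\omega=x\sup_U|Z|$. Jensen's inequality gives $E\omega\le M$, and $\operatorname{Var}(xZ(t))\le\epsilon^2$. Therefore
$$
Ee^{p\omega}\le \exp(pM+p^2\epsilon^2/2),\qquad p\ge0 .
$$

If $\sup_UY>x-1/x$, then $Y(s)>x-2(\omega+1)/x$. Conditioning on $\omega$ and using (2.2) proves the first bound.

If $\sup_UY>x$, then $Y(s)>x-2\omega/x$, and consequently $\inf_UY\ge x-(3\omega+\epsilon^2/2)/x$. The second probability is thus at most
$$
\Psi(x)\,E\big[e^{4\omega};\,3\omega+\epsilon^2/2\ge a\big]\le\Psi(x)\,e^{\lambda\epsilon^2/2-\lambda a}\,Ee^{7\lambda\omega}.\qquad\square
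$$

*Proof of Proposition 4.2.* Apply the lemma on $U_{s,k}$, with $x=u(s)$ and $\epsilon=2^{-k}\delta$. By (P) and Dudley's bound we may take
$$
M=C\delta\int_0^{2^{-k}}\sqrt{D\log(2/\eta)}\,d\eta\le CD\,2^{-k}\sqrt{k+1}.
$$
Choose $\lambda=2^k$, sum over $s\in S_k$, and use the bound on $\Sigma_k$. This proves the first assertion. The second follows in the same way from the first bound of the lemma with $k=0$, because $x-1/x$ is increasing. $\square$

## 5. The characterization: Homogeneous fields

Throughout this section (B1) holds and $u\equiv b$.

### 5.1. Volume growth and the original estimator

The symmetric sets $W_\rho$ shrink to the origin, which is an interior point of $T-T$. Fix $\rho_0\le1$ with $W_{2\rho_0}+W_{2\rho_0}\subset T-T$, and cover $T$ by $n_0$ balls of radius $\rho_0$.

Let $\rho'\le\min(\rho,\rho_0)$. If $t_1,\dots,t_N\in T$ are $\rho'$-separated and lie within distance $\rho$ of $s\in T$, then
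$$
N\le n_0\,v(2\rho)/v(\rho'/2).\tag{5.1}
$$
For $\rho\le\rho_0$ this holds without the factor $n_0$, since the sets $t_i-s+W_{\rho'/2}$ are disjoint subsets of $W_{2\rho}$. For larger $\rho$, apply that case to each ball of the cover.

Call a radius $\rho$ *$\Gamma$-regular* if
$$
v(2^y\rho)\le2^{\Gamma y}\,v(2^{-y}\rho)\qquad\text{for all }y\ge1 .
$$

**Lemma 5.1.** *Assume* (B2). *Let $\Gamma\ge1$ and $D=\Gamma+\log_2n_0$. For each $a>0$, the relative second moment $V_b$ of* (1.1) *is bounded uniformly over all large $b$ for which $\rho=\sqrt D/b$ is $\Gamma$-regular.*

*Proof.* Condition (P) follows from (5.1) and regularity with $2^y=2R/\eta$. The balls $U_{s,0}$, $s\in S_0$, cover $T$, and each has volume at most $v(\rho)$. Thus
$$
E\,m(A_a)\le e^{2a}m(T)\Psi(b)\le e^{2a}v(\rho)\Sigma_0\le e^{2a+C_0D}v(\rho)\,w .
$$
By (4.2) and (B2), we may take $\nu_k=\kappa_02^{-\Gamma k}v(\rho)$ in (4.3). Hence
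$$
V_b\le\kappa_0^{-1}e^{2a+C_0D}\Big(1+\sum_{k\ge0}2^{\Gamma(k+1)}e^{CD(k+1)-2^ka}\Big)<\infty.\qquad\square
$$

*Proof of Theorem 3.4(a).* Put $\psi(z)=\log_2[m(T-T)/v(2^{-z})]$. This function is nonnegative and nondecreasing, and $\psi(z)\le dz/H+K$ for $z\ge0$.

Let $\Gamma\ge\max(1,3d/H)$ and let $Z$ be large. If $z\in[0,Z]$ and $2^{-z}$ is not $\Gamma$-regular, then $\psi(z+y)-\psi(z-y)>\Gamma y$ for some $y\ge1$. The bound on $\psi$ forces $y\le Z$.

By the Vitali covering lemma, these values of $z$ are covered by the fivefold dilates of a disjoint family of such intervals $[z_i-y_i,z_i+y_i]$. Their measure is therefore at most $10\sum_iy_i\le10\psi(2Z)/\Gamma$. Since $z=\log_2(b/\sqrt D)$, the levels to which Lemma 5.1 does not apply have upper logarithmic density at most $20d/(H\Gamma)$. Now take $\Gamma$ large. $\square$

### 5.2. Proof of Theorem 3.1

Fix concentric closed Euclidean balls $T_0\subsetneq T_1$, of positive radii, in the interior of $T$. Suppose that $n_1$ translates of $T_0$ cover $T$. Put $c_1=2\log(4n_1)$ and
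$$
F_b=\Big\{\max_{T_0}X>b,\ \ \max_T|X|\le b+c_1/b\Big\}.
$$
By homogeneity and (2.3), for large $b$,
$$
P(F_b\mid B)\ge\frac1{n_1}-2e^{-c_1/2}=\frac1{2n_1}=:\gamma.\tag{5.2}
$$
The following proposition, proved in Section 5.3, is the key step.

**Proposition 5.2.** *If $\liminf_{b\to\infty}\sup_{s,x}P_{s,x}(F_b)>0$, then $\Lambda<\infty$.*

We now prove the theorem. By (5.1), $\Lambda(\rho)\le n_0v(8\rho)/v(\rho/2)$ for small $\rho$, so statement 2 implies statement 1. Conversely, for small $\rho$ the set $W_{2\rho}$ has a translate in $T$. A maximal $\rho$-separated subset of it therefore has at most $\Lambda(\rho)$ points, which gives $v(2\rho)\le\Lambda(\rho)v(\rho)$.

Statement 1 implies statement 3 by Section 4.2, and 3 implies 4 by Chebyshev's inequality.

Suppose that statement 1 fails. By Proposition 5.2 there is a sequence of levels along which $Q_b(F_b)\to0$ for every family of one-site schemes. For fixed $n$, the average $\widehat L_n$ then agrees, with probability tending to one, with the average of $n$ copies of $L\mathbf 1_{F_b^c}$. By (5.2), the latter has mean at most $(1-\gamma)w$. Along these levels, Markov's inequality gives
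$$
\limsup Q_b\big(\widehat L_n\ge(1-\gamma/2)w\big)\le\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2 .
$$
Thus statement 4 fails for $\varepsilon=\gamma/3$.

Finally, statement 2 makes $v(2\rho)/v(\rho)$ bounded on $(0,\infty)$, so all radii are $\Gamma$-regular for some $\Gamma$. Under (B2), Lemma 5.1 then gives statement 5, which trivially implies 3. $\square$

**Remark 5.3.** The proof of necessity uses only the inequality $E^Q[L;F_b^c]\le(1-\gamma)w$. It therefore also applies when $B$ is replaced by a smaller event, such as an exceedance on a grid.

### 5.3. Two replicas: Proof of Proposition 5.2

Choose $p>0$ such that, for every large $b$, some pair $(s,x)$ satisfies $P_{s,x}(F_b)\ge3p$. Choose $M$ such that the event $\Omega_0=\{\max_T|X|\le M\}$ has probability at least $1-p$. Put
$$
\widetilde X=X+(x-X(s))\,r(\cdot-s).
$$
The event $\Omega_0\cap\{\widetilde X\in F_b\}$ has probability at least $2p$.

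*Step 1: Locating $(s,x)$.* Since this event is nonempty, we have $|x|\le b+1$, and $x\,r(t-s)>b-2M$ for some $t\in T_0$. By (B1) and compactness, $r$ is bounded away from $-1$ on $T-T$. For large $b$ it follows that
$$
b/2\le x\le2b,\qquad r(t-s)>\frac{b-2M}{b+1}.
$$
By (B1) again, $s\in T_1$ for large $b$.

*Step 2: The gap can be predicted at every site.* Let $J=\{t\in T-T:x(1-r(t))\le2M\}$. This set shrinks to the origin as $b\to\infty$, so eventually $t+J\subset T$ for all $t\in T_1$. For $t\in T_1$ define
$$
Y_t=X+x\,r(\cdot-t),\qquad \mathcal G_t=\max_{t+J}Y_t-Y_t(t).
$$
By homogeneity, the law of $\mathcal G_t$ does not depend on $t$.

On $\Omega_0$, any $t'\in T$ with $Y_t(t')\ge Y_t(t)$ lies in $t+J$. Hence $Y_t$ attains its maximum over $T$ in $t+J$. In the same way, $\widetilde X$ attains its maximum in $s+J$. On that set,
$$
\big|\widetilde X-(Y_s-X(s))\big|=|X(s)|\,\big(1-r(\cdot-s)\big)\le 4M^2/b .
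$$
Put $c_2=c_1+4M^2$. Since $Y_s(s)=X(s)+x$, we obtain
$$
P\big(|\mathcal G_s-(b-x)|\le c_2/b\big)\ge2p .
$$
The same holds for every $\mathcal G_t$. Intersecting with $\Omega_0$ once more gives
$$
P(Y_t\in\mathcal E_t)\ge p\quad\text{for all }t\in T_1,\tag{5.3}
$$
where
$$
\mathcal E_t=\Big\{y\in C(T):\big|\max_Ty-y(t)-(b-x)\big|\le c_2/b\Big\}.
$$

*Step 3: The site can be recovered.* Put $R=6c_2/p^2$. Let $\rho$ be small and take $b=R/\rho$. Consider points $t_1,\dots,t_N\in T$ with mutual distances in $[\rho,4\rho]$. Their Euclidean diameter is small, so after a translation we may assume that they lie in $T_1$.

Let $I$ be uniform on $\{1,\dots,N\}$ and let $X',X''$ be copies of $X$, all three independent. Set
$$
Y'=x\,r(\cdot-t_I)+X'/\sqrt2,\qquad Y=Y'+X''/\sqrt2 .
$$
Draw $I'$ from the conditional law of $I$ given $Y'$, using independent randomness. Given $(Y',X'')$, the indices $I$ and $I'$ are independent and identically distributed. Given $I=i$, the field $Y$ has the law of $Y_{t_i}$. By Jensen's inequality and (5.3),
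$$
P\big(Y\in\mathcal E_{t_I}\cap\mathcal E_{t_{I'}}\big)=E\big[P(Y\in\mathcal E_{t_I}\mid Y',X'')^2\big]\ge p^2 .
$$
On this event $|Y(t_I)-Y(t_{I'})|\le2c_2/b$.

On the other hand, $X''$ is independent of $(Y',I,I')$. Given these variables, with $I\ne I'$, the difference $Y(t_I)-Y(t_{I'})$ is Gaussian with standard deviation at least $\rho/\sqrt2$. It lies in $[-2c_2/b,2c_2/b]$ with probability at most $4c_2/(\sqrt\pi R)\le p^2/2$. Therefore
$$
P(I=I')\ge p^2/2.\tag{5.4}
$$

*Step 4: There are few sites.* Let $\mu_i$ be the law of $Y'$ given $I=i$, and put $\varphi_i=d\mu_i/d\mu_1$. The Cameron–Martin formula gives
$$
\int\varphi_i^2\,d\mu_1=\exp\{2x^2\Delta(t_i,t_1)^2\}\le e^{128R^2}.
$$
Consequently,
$$
P(I=I')=\frac1N\int\frac{\sum_i\varphi_i^2}{\sum_i\varphi_i}\,d\mu_1\le\frac1N\int\Big(\sum_i\varphi_i^2\Big)^{1/2}d\mu_1\le\frac{e^{64R^2}}{\sqrt N}.
$$
Comparing with (5.4), we find that $\Lambda(\rho)\le4p^{-4}e^{128R^2}$ for all small $\rho$. $\square$

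## 6. Polynomial lower bounds

Both remaining proofs use a small perturbation of a common Gaussian variable by about $n$ nearly independent ones, as in the random energy model [4]. We apply Lemma 2.2 to an event on which one of the perturbations is unusually large. (Events that the sampler rarely visits also underlie the sample size bounds of [3].) Set
$$
\ell=\sqrt{2\log n},\qquad R=\tfrac23\ell,\qquad\theta=\tfrac{13}{12}\ell .
$$
Then
$$
e^{R\ell-R^2/2}=n^{128/144},\qquad ne^{R\theta-R^2/2-\theta^2/2}=n^{119/144},\qquad e^{-(\theta-R)^2/2}=ne^{-\theta^2/2}=n^{-25/144}.\tag{6.1}
$$
These three quantities will govern $w$, $P(F)$ and $\sup P_{s,x}(F)$, respectively. The gain comes from $2(119-128)+25=7$.

### 6.1. Finite fields: The lower bound in Theorem 3.2

We first find the required configuration inside an arbitrary packing, by a density increment argument. Fix $0<\epsilon\le1/2$ and put $q=\sqrt{1-\epsilon^2}$. Let $j_0$ be the least integer with $q^{j_0}\le1/16$.

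**Lemma 6.1.** *Suppose that $N$ unit vectors of a Hilbert space have mutual distances in $[\rho,4\rho]$, where $\rho<1/4$. Let $n$ be an integer with $1\le n\le N^{1/j_0}-1$. Then there are $\alpha\in(0,4\rho]$ and a unit vector $\xi$ such that $n$ of the vectors have the form*
$$
X_i=\sqrt{1-\alpha_i^2}\;\xi+\alpha_ig_i,\qquad q\alpha<\alpha_i\le\alpha,
$$
*where the $g_i$ are unit vectors orthogonal to $\xi$, and $\langle g_i,g_j\rangle\le2\epsilon$ for $i\ne j$.*

*Proof.* An *$\alpha$-cap* is a set of unit vectors $\{y:\langle y,\xi\rangle\ge\sqrt{1-\alpha^2}\}$, with $\xi$ a unit vector. Let $N(\alpha)$ be the largest number of the given vectors in an $\alpha$-cap. Then $N(4\rho)=N$. Also $N(\rho/4)=1$, since an $\alpha$-cap has diameter at most $2\sqrt2\,\alpha$. Hence $N(\alpha)\ge N^{1/j_0}N(q\alpha)$ for some $\alpha\le4\rho$.

Keep the vectors in a maximizing $\alpha$-cap, with center $\xi$, and discard those in the concentric $q\alpha$-cap. The remaining vectors have the displayed form. Select one of them, $X_i$, remove all $y$ with $\langle y,g_i\rangle\ge\epsilon\alpha$, and repeat.

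The vectors removed in one step include $X_i$, and they lie in the $q\alpha$-cap with center
$$
\big(\sqrt{1-\alpha^2}\,\xi+\epsilon\alpha g_i\big)\big/\sqrt{1-q^2\alpha^2}.
$$
So there are at least $N^{1/j_0}-1$ steps. If $X_j$ is selected after $X_i$, then $\alpha_j\langle g_j,g_i\rangle<\epsilon\alpha$, and so $\langle g_j,g_i\rangle\le\epsilon/q\le2\epsilon$. $\square$

Fix a finite integer $N\le\Lambda$, and $n$ as in the lemma. Apply the lemma in the Gaussian space spanned by the field, along a sequence $\rho\to0$ with $\Lambda(\rho)\ge N$. Let $S$ be the resulting set of $n$ sites, and take the constant barrier $b=R/\alpha\to\infty$. The limits below are taken along this sequence, with $n$ fixed. Define
$$
\xi_1=\frac{b-\alpha\ell}{\sqrt{1-q^2\alpha^2}},\qquad \xi_0=\frac{b-q\alpha\theta}{\sqrt{1-\alpha^2}} .
$$

*The excursion probability.* We have
$$
B\subset\{\xi>\xi_1\}\cup\bigcup_i\{X_i>b,\ g_i>\ell\}.
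$$
Here $\Psi(\xi_1)/\Psi(b)\to e^{R\ell-q^2R^2/2}$. Regressing $g_i$ on $X_i$ gives $\limsup P(g_i>\ell\mid X_i>b)\le\Psi(\ell-R)$. Since $n\Psi(\ell-R)\le e^{R\ell-R^2/2}$,
$$
\limsup w/\Psi(b)\le2e^{R\ell-q^2R^2/2}.\tag{6.2}
$$

*The test event.* Let
$$
F=\big\{\xi_0<\xi\le b+1,\ \ \max_ig_i>\theta,\ \ \max_i|g_i|\le1/\alpha\big\}.
$$
For large $b$, the event $F$ implies both $B$ and $0\le X_i\le b+2$ for all $i$. If $\epsilon$ is a sufficiently small universal constant, then (2.2) gives, for $i\ne j$,
$$
P(g_i>\theta,\ g_j>\theta)\le\Psi\big(\theta\sqrt{2/(1+2\epsilon)}\big)\le\Psi(\theta)/n .
$$
The variable $\xi$ is independent of the $g_i$, so Bonferroni's inequality yields
$$
\liminf P(F)/\Psi(b)\ge\tfrac12\,n\Psi(\theta)\,e^{qR\theta-R^2/2}.\tag{6.3}
$$

*The conditional probabilities.* Only $0\le x\le b+2$ matters. Given $X_i=x$, the variable $g_j$ has mean $x\alpha_i\langle g_i,g_j\rangle$ and variance at most one. Thus
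$$
\limsup\ \sup_{i,x}P_{i,x}(F)\le\Psi(\theta-R)+n\Psi(\theta-2\epsilon R).\tag{6.4}
$$

Lemma 2.2 and (6.1)–(6.4) give $\mathcal V\ge c\,n^{7/144-C\epsilon}/\log n$ for $n\ge2$. Fix a universal $\epsilon$ so small that $7/144-C\epsilon>1/21$. Then $\mathcal V\ge c\,n^{1/21}$ for every integer $n$ with $2\le n\le\Lambda^{1/j_0}-1$. Together with $\mathcal V\ge1$, this proves the lower bound, including the case $\Lambda=\infty$. $\square$

### 6.2. A Hölder continuous process: Proof of Theorem 3.4(b)

Let $\phi$ be the normalized autocorrelation of a nonzero, nonnegative smooth function supported in $[0,1]$. Then $\phi$ is a nonnegative correlation function that vanishes for $|t|\ge1$, and $1-\phi(t)$ is comparable to $\min(t^2,1)$. Let $g_0,g_1,\dots$ be independent centered stationary Gaussian processes with covariance $\phi$.

Put $\lambda_0=1$, let $\lambda_1$ be a large integer, and set $\lambda_{k+1}=2^{\lambda_k}$ for $k\ge1$. Define
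$$
X(t)=\sum_{k\ge0}\alpha_kg_k(\lambda_kt),\qquad \alpha_k=\lambda_k^{-H}\ \ (k\ge1),\qquad\alpha_0^2=1-\sum_{k\ge1}\alpha_k^2\ge\tfrac12 .
$$
Then $r\ge0$, and $t^2/K\le1-r(t)\le K|t|^{2H}$ for $|t|\le1$. So $X$ has a continuous version satisfying the hypotheses of part (a).

Fix a large $k$, and write $\lambda=\lambda_k$, $\alpha=\alpha_k$ and $g(t)=g_k(\lambda t)$. Then
$$
X=\sqrt{1-\alpha^2}\;\xi+\alpha g,
$$
where $\xi$ is a stationary process of unit variance, independent of $g$. Its canonical metric satisfies
$$
t^2/K\le\Delta_\xi(0,t)^2\le K\lambda_{k-1}^2t^2+K\lambda_{k+1}^{-H}|t|^H,\qquad|t|\le1.\tag{6.5}
$$
Take $n=\lambda\alpha=\lambda^{1-H}$, which need not be an integer, and define $\ell,R,\theta$ as above. Put
$$
b=\frac R\alpha,\qquad\xi_1=\frac{b-\alpha\ell}{\sqrt{1-\alpha^2}},\qquad\xi_0=\frac{b-\alpha\theta}{\sqrt{1-\alpha^2}} .
$$
As $k\to\infty$ we have $\lambda_{k-1}=n^{o(1)}$, $b^2\lambda_{k+1}^{-H}\to0$, and
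$$
\Psi(\xi_1)\sim\Psi(b)e^{R\ell-R^2/2},\qquad\Psi(\xi_0)\sim\Psi(b)e^{R\theta-R^2/2}.
$$

*The excursion probability.* Let $z^2=\xi_1^2+\ell^2$ and $\zeta=(\xi_1\xi+\ell g)/z$, a process of unit variance. If $X(t)>b$ and $\xi(t)\le\xi_1$, then
$$
\ell\,(g(t)-\ell)>\frac{\ell\sqrt{1-\alpha^2}}{\alpha}\,(\xi_1-\xi(t))\ge\xi_1(\xi_1-\xi(t)),
$$
so $\zeta(t)>z$. Hence $w\le P(\max\xi>\xi_1)+P(\max\zeta>z)$.

Apply the first bound of Lemma 4.4 to $\xi$ on intervals of length $1/(b\lambda_{k-1})$, and to $\zeta$ on intervals of length $1/(\ell\lambda)$. By (6.5), on each such interval $U$ the squared metric times the squared level is at most $K(|s-t|/m(U))^H$. By Dudley's bound, the parameters $M$ and $\epsilon$ of the lemma stay bounded. Since $\Psi(z)\le\Psi(\xi_1)/n$,
$$
w\le K\big(b\lambda_{k-1}+\ell\lambda/n\big)\Psi(\xi_1)=\alpha^{-1}\Psi(b)\,n^{128/144+o(1)}.\tag{6.6}
$$

*The test event.* Let $t_i=i/\lambda$ for $1\le i\le\lambda$, and put
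$$
F_i=\{\xi(t_i)>\xi_0,\ g(t_i)>\theta\},\qquad F=\Big(\bigcup_iF_i\Big)\cap\Big\{\max_T|X|\le b+\ell^3/b\Big\}.
$$
Each $F_i$ implies $X(t_i)>b$, so $F\subset B$. The variables $g(t_i)$ are independent. By (2.4) and the lower bound in (6.5),
$$
\sum_{j\ne i}P(F_j\mid F_i)\le\Psi(\theta)\sum_{j\ne i}e^{-b^2(t_i-t_j)^2/K}\le K\Psi(\theta)\,\lambda/b\le Kn\Psi(\theta)\to0 .
$$
Hence $P(\bigcup_iF_i)\sim\lambda\Psi(\xi_0)\Psi(\theta)$. By (2.3), the restriction on $\max|X|$ removes probability at most $2we^{-\ell^3/2}$, which is negligible in view of (6.6). Therefore
$$
P(F)=\alpha^{-1}\Psi(b)\,n^{119/144+o(1)}.\tag{6.7}
$$

*The conditional probabilities.* We may assume that $|x|\le b+\ell^3/b$. Under $P_{s,x}$, the variable $g(t_i)$ has mean $x\alpha\,\phi(\lambda(t_i-s))$ and variance at most one. We split the indices into three groups.

* At most two indices have $|t_i-s|<1/\lambda$. For each of them, $P_{s,x}(F_i)\le\Psi(\theta-R-o(1))$.
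* At most $n^{1+o(1)}$ further indices have $|t_i-s|\le\ell^2/b$. For each of them, $P_{s,x}(F_i)\le\Psi(\theta)$.
* For the remaining indices, $\beta:=1-r(t_i-s)\ge\ell^4/(Kb^2)$. For large $k$, the variable $X(t_i)$ has conditional mean at most $b-b\beta/2$ and conditional variance at most $2\beta$. Thus $P_{s,x}(F_i)\le e^{-b^2\beta/16}\le e^{-\ell^4/K}$.

The third group has at most $\lambda=n^{1/(1-H)}$ members, so its total contribution is negligible. By (6.1),
$$
\sup_{s,x}P_{s,x}(F)\le n^{-25/144+o(1)}.\tag{6.8}
$$

Lemma 2.2 and (6.6)–(6.8) give $V^*(T,b)\ge n^{7/144-o(1)}$. Since $n=b^{(1-H)/H+o(1)}$ and $7/144>1/21$, the theorem follows. $\square$
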